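# Distribution-free sequential deconvolution: a Donsker theorem for Newton's algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton's algorithm deconvolves a stream of noisy observations in a single pass. We determine the sampling law of the distribution function $F_n$ that it produces, for a signal with distribution function $F^*$ and a positive Sobolev density on a compact interval. Under ordinary-smooth noise of any order $\beta>1$, and with learning rate $n^{-1/2}$, the process $\sqrt2\,n^{1/4}(F_n-F^*)$ converges in the uniform norm to the classical $F^*$-Brownian bridge. Although the problem is ill-posed, neither the tuning, nor the rate, nor the limit depends on the noise. Kolmogorov's table therefore gives asymptotically exact confidence bands, with no resampling and no variance estimation. The result extends to a range of constant and decreasing learning rates and, given an accurate initial guess, to rates arbitrarily close to $n^{-1/2}$. For Laplace noise we show that the smoothness requirement is sharp, and that uniform convergence with decreasing learning rates breaks down exactly at exponent $1/2$.

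## 1 Introduction

### 1.1 Background and motivations

In deconvolution, i.i.d. signals $X_i$ with law $G^*$ are recorded only through $Y_i=X_i+Z_i$. The errors $Z_i$ are i.i.d., independent of the signals, and have a known density $f_Z$. For streaming data, Favaro and Fortini (2024) proposed to use Newton's algorithm (Smith and Makov, 1978; Newton et al., 1998). Applied to the law of the signal, it reads
$$
G_i(dx)=(1-\alpha_i)G_{i-1}(dx)+\alpha_i\frac{f_Z(Y_i-x)\,G_{i-1}(dx)}{f_{G_{i-1}}(Y_i)},\qquad f_G=f_Z*G. \tag{1}
$$
Their credible intervals and bands are calibrated under a quasi-Bayesian model, in which the observations are not i.i.d. For i.i.d. data they prove consistency and, under Laplace noise, a Wasserstein rate with exponent below $1/6$. They leave the $L^1$ rate open. These results do not say how far the output of (1) actually is from the truth, or how to report that distance with a frequentist guarantee.

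Without noise, Donsker's theorem answers both questions. The error of the empirical distribution function is asymptotically a Brownian bridge, and one table of critical values serves all continuous distributions. Noise appears to destroy this picture. If the characteristic function of $Z$ decays like $|\omega|^{-\beta}$ with $\beta>1/2$, the distribution function cannot be estimated at rate $n^{-1/2}$ (Hall and Lahiri, 2008; Dattner et al., 2011). This already happens for Laplace noise, the standard privacy mechanism for bounded data, which has $\beta=2$.

### 1.2 Preview of our contributions

We show that Newton's algorithm restores the classical picture. Let $F_n$ and $F^*$ be the distribution functions of $G_n$ and $G^*$, and let $\mathbb B$ be a standard Brownian bridge. Our main result is
$$
\mathbb G_n:=\sqrt{2/\alpha_n}\,(F_n-F^*)\ \Longrightarrow\ \mathbb B\circ F^*\qquad\text{in }C[0,1]. \tag{2}
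$$
Thus $F_n$ fluctuates like the empirical distribution function of $2/\alpha_n$ *uncontaminated* observations. For instance, run (1) with all weights equal to $n^{-1/2}$. Then
$$
F_n\pm0.96\,n^{-1/4}
$$
is an asymptotic 95% confidence band. This holds for noise of every order $\beta>1$, provided that the signal density is positive and has Sobolev smoothness $\beta-1/2$.

We prove (2) for constant and for decreasing learning rates, and we establish two sharpness results. We also obtain distribution-free tests, the exact law of the Wasserstein error, and the exact $L^1$ rate asked for by Favaro and Fortini (2024) in the case of ordinary-smooth location kernels.

### 1.3 Related work

Tokdar et al. (2009) proved consistency of Newton's algorithm. Martin and Tokdar (2009) bounded its rate for learning rates $n^{-\gamma}$ with $\gamma>2/3$; see also Favaro and Fortini (2026). Fortini and Petrone (2020) derived central limit theorems under the quasi-Bayesian model. Dixit and Martin (2019) proposed permutation intervals, supported by a variance identity and simulations.

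The closest precedent for (2) is parametric. Cappé and Moulines (2009, Section 3.2) showed that the asymptotic covariance of online EM is half the inverse of the *complete-data* information. The cancellation behind (2) is the same. Their argument, however, linearizes around a point with a spectral gap. Here the spectrum accumulates at zero, and the efficient information for $F^*(x)$ vanishes.

Söhl and Trabs (2012), following Nickl and Reiß (2012), proved a Donsker theorem for deconvolution. For distribution functions it requires $\beta<1/2$, and its limit depends on the noise. Confidence bands in more ill-posed problems rest on extreme-value limits or on the bootstrap (Bissantz et al., 2007; Kato and Sasaki, 2018). We know of no earlier Donsker theorem for a deconvolved distribution function with $\beta>1/2$.

Our proofs borrow several ideas:

- the entropy Lyapunov function of Martin and Tokdar (2009);
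- the moving comparator of Shamir and Zhang (2013);
- spectral estimates of the kind used for online learning by Ying and Pontil (2008);
- source conditions, as used for stochastic mirror descent by Jin et al. (2022).

The main additional step is a bound on a regularized entropy (Lemma A.3), which is strong enough to linearize the whole trajectory on the logarithmic scale.

### 1.4 Organization of the paper

Section 2 states the limit theorems and their sharpness. Section 3 draws the statistical consequences, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2 A Donsker theorem for sequential deconvolution

### 2.1 Preliminaries

Write $\widehat f$ for the Fourier transform of $f$, $\langle\omega\rangle=(1+\omega^2)^{1/2}$, and $H^s$ for the $L^2$-Sobolev space of order $s$. We assume throughout:

- **A1)** $|\widehat f_Z(\omega)|\asymp\langle\omega\rangle^{-\beta}$ on $\mathbb R$, for some $\beta>1$.
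- **A2)** $f_Z$ is continuous and strictly positive, and outside a compact set $\log f_Z$ has bounded continuous derivatives of orders $1,\dots,\lceil\beta\rceil$.
- **A3)** $G^*$ is supported on $[0,1]$, where its density $g^*$ is bounded above and away from zero.

Assumptions A1)–A2) hold for Laplace laws and their finite convolutions. They also hold for the symmetric gamma laws, with characteristic function $(1+b^2\omega^2)^{-\beta/2}$, for every $\beta>1$.

For $\gamma\in(0,1)$ we consider a constant and a decreasing learning rate:
$$
\text{(C)}\quad\alpha_i=n^{-\gamma}\ \ (i\le n),\qquad\qquad\text{(D)}\quad\alpha_i=(a+i)^{-\gamma}\ \ (a>0\text{ fixed}).
$$
Schedule (D) does not require knowledge of $n$. To $\gamma$ we associate
$$
\lambda=\frac{\gamma}{1-\gamma},\qquad s=\beta\lambda-\frac12,\qquad\text{so that}\quad\gamma=\frac{2s+1}{2s+2\beta+1}.
$$

### 2.2 Convergence to the Brownian bridge

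**Theorem 2.1.** *Let $G_0$ be uniform on $[0,1]$, let $g^*\in H^s(0,1)$, and suppose that*
$$
|\lambda-1|<\kappa:=\frac{\beta-1}{\beta(2\beta-1)}. \tag{3}
$$
*i) Under (C), and under (D) with $\gamma<1/2$, we have $\mathbb G_n\Rightarrow\mathbb B\circ F^*$ in $C[0,1]$.*

*ii) Under (D) with $\gamma\ge1/2$, the same convergence holds in $L^2[0,1]$ and for finite-dimensional distributions.*

The proof is in Appendix A.2.1. Condition (3) always admits $\gamma=1/2$, for which $s=\beta-1/2$. For Laplace noise it reads $5/11<\gamma<7/13$.

No undersmoothing is needed. Indeed, for $\gamma\le1/2$ the proof shows that the same run estimates $g^*$ with Kullback–Leibler risk $O(n^{-2s/(2s+2\beta+1)})$, up to logarithms. This is the classical exponent of density deconvolution (Fan, 1991).

To see why the noise disappears, let $Tu(y)=E(u(X)\mid Y=y)$ and $A=T^*T$. Near the truth, each update contracts the error by $I-\alpha_iA$ and injects a fluctuation with covariance $\alpha_i^2A$. Stronger noise weakens both effects in the same proportion. They balance at covariance $\alpha_nI/2$, whatever $A$ is.

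An accurate initial guess removes the upper restriction in (3).

**Theorem 2.2.** *Use (C) with any $\gamma\in[1/2,1)$. Let the initial density $g_0=g_{0,n}$ on $[0,1]$ be independent of $Y_1,\dots,Y_n$ and take values in a fixed compact subset of $(0,\infty)$. If*
$$
\|g_0-g^*\|_2=o_P\big(n^{-s/(2s+2\beta+1)}\big),
$$
*then $\mathbb G_n\Rightarrow\mathbb B\circ F^*$ in $C[0,1]$.*

The proof is in Appendix A.2.2. Suppose that $g^*\in H^{s'}(0,1)$ with $s'>s$, and that the bounds in A3) are known. Then a suitable $g_0$ is any rate-optimal estimate from $n$ earlier observations, projected onto the densities that obey those bounds. For smooth signals the rate in (2) can thus be brought arbitrarily close to $n^{-1/2}$.

### 2.3 Sharpness

We say that a continuous function *has a corner* at $x_0\in(0,1)$ if it is $C^2$ on $[0,x_0]$ and on $[x_0,1]$, with different one-sided derivatives at $x_0$. Such a function belongs to $H^{s'}(0,1)$ for every $s'<3/2$.

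**Theorem 2.3.** *Let the noise be Laplace.*

*i) In the setting of Theorem 2.1 ii), the sequence $(\mathbb G_n)$ is never tight in $C[0,1]$. If $\gamma>1/2$, then $\|\mathbb G_n\|_\infty\to\infty$ in probability.*

*ii) Use (C) with $\gamma=1/2$ and uniform $G_0$. If $g^*$ has a corner, then $(\mathbb G_n)$ is not tight in $C[0,1]$.*

The proof is in Appendix A.2.3. By part i), the restriction $\gamma<1/2$ in Theorem 2.1 i) is necessary under (D): a single early observation leaves a corner in the estimate, and the later weights are too small to remove it. By part ii), the Sobolev exponent $\beta-1/2$ cannot be lowered at $\gamma=1/2$.

## 3 Frequentist uncertainty quantification

### 3.1 Asymptotic confidence bands

For $\delta\in(0,1)$, let $c_\delta$ be the $(1-\delta)$-quantile of Kolmogorov's law, that is, of $\|\mathbb B\|_\infty$.

**Corollary 3.1.** *In the setting of Theorem 2.1 i) or Theorem 2.2,*
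$$
P\Big(\|F_n-F^*\|_\infty\le c_\delta\sqrt{\alpha_n/2}\Big)\to1-\delta .
$$
*In the former setting, the convergence is uniform over compact sets of positive densities in $H^s(0,1)$. Further, let $F_n'$ be computed from a second, independent stream with the same signal law and learning rate, and possibly a different noise law. If both streams satisfy the hypotheses, then $\alpha_n^{-1/2}\|F_n-F_n'\|_\infty\Rightarrow\|\mathbb B\|_\infty$.*

The proof is in Appendix A.3. The band is somewhat wider than the minimax benchmark. Over Sobolev balls, the optimal pointwise rate for a distribution function is $n^{-(2s+1)/(4s+4\beta)}$ (Dattner et al., 2011), whereas our width is of order $n^{-(2s+1)/(4s+4\beta+2)}$. At $\gamma=1/2$ the ratio is $n^{1/(16\beta-4)}$, which is $n^{1/28}$ for Laplace noise.

### 3.2 Exact rates and agreement with the direct problem

Favaro and Fortini (2024) model the signal density as a mixture. With a location kernel $k$, this density is $k*G^*$, and their estimate is $k*G_n$, where (1) is run with $k*f_Z$ in place of $f_Z$.

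**Corollary 3.2.** *In either case of Theorem 2.1, with $W_1$ the $L^1$-Wasserstein distance,*
$$
\sqrt{\frac2{\alpha_n}}\,W_1(G_n,G^*)\Rightarrow\int_0^1|\mathbb B(F^*(x))|\,dx,\qquad
\frac2{\alpha_n}\int(F_n-F^*)^2\,dF^*\Rightarrow\int_0^1\mathbb B(u)^2\,du .
$$
*In the mixture model, suppose that $k$ has bounded variation and that the hypotheses of Theorem 2.1 hold with $k*f_Z$ in place of $f_Z$. Then*
$$
\sqrt{2/\alpha_n}\,(k*G_n-k*G^*)\Rightarrow\int\mathbb B(F^*(\cdot-u))\,dk(u)\qquad\text{in }L^1(\mathbb R).
$$

The proof is in Appendix A.3. The $L^1$ error therefore has exact order $n^{-\gamma/2}$, and its limit law does not involve the noise. When $\gamma>1/2$, the quasi-Bayesian intervals have length of order $n^{1/2-\gamma}$. In the range (3), this exceeds the actual error by the factor $n^{(1-\gamma)/2}$.

## 4 Discussion

In the setting considered here, the noise determines how much smoothness Newton's algorithm needs, but not the law of its error. The results are asymptotic, and the sample size at which they become accurate does depend on the noise. We do not claim that the endpoints in (3) are optimal. The proofs also require a known support, a density bounded away from zero, and polynomial decay of $\widehat f_Z$. In particular, they do not cover Gaussian noise or Gaussian kernels.

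## Appendix A. Proofs

### A.1 Preliminary results

#### A.1.1 Notation

Throughout, $g_0$ is deterministic and bounded above and away from zero, and $\alpha_i\le\bar\alpha<1$. Constants $c,C>0$ do not depend on $n$ or on the running indices. We write $x\preceq y$ for $x\le C(\log n)^Cy$. Set
$$
p=\frac1{2\beta},\qquad q=\frac1{2\beta-1},\qquad t_i=1+\alpha_1+\dots+\alpha_i,\qquad\tau_{ij}=1+t_j-t_i .
$$
Then $\kappa=p(1-q)=q(1-2p)$, so $0<\kappa<\min\{p,1-2p\}$. Both schedules satisfy
$$
\alpha_i\le Ct_i^{-\lambda}\ \ (i\le n),\qquad\alpha_n\asymp t_n^{-\lambda},\qquad t_n\asymp n\alpha_n. \tag{A.1}
$$
Comparison with an integral, split at its midpoint, gives for $\sigma,\sigma'\ge0$ and $j\le n$
$$
\sum_{i\le j}\alpha_it_i^{-\sigma}\tau_{ij}^{-\sigma'}\preceq t_j^{-\min\{\sigma,\,\sigma',\,\sigma+\sigma'-1\}}. \tag{A.2}
$$

Let $f^*=f_{G^*}$ and $\mathcal H=L^2(f^*dy)$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. For a signed measure $\mu$ on $[0,1]$, let $|\mu|$ be its total variation norm and $\mu(h)=\int h\,d\mu$. Define
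$$
K\mu=\frac{f_Z*\mu}{f^*},\qquad K^*w(x)=\int w(y)f_Z(y-x)\,dy,\qquad\text{so that}\quad\langle K\mu,w\rangle=\mu(K^*w),
$$
and
$$
\|\mu\|_{-\beta}^2=\int|\widehat\mu|^2\langle\omega\rangle^{-2\beta}d\omega,\qquad N(\mu)=\int|\widehat\mu|\langle\omega\rangle^{-\beta}d\omega .
$$
For a probability measure $G$, put
$$
\eta_G=K(G-G^*),\qquad\ell_y(x)=\frac{f_Z(y-x)}{f_G(y)}-1,\qquad L_y=\log(1+\alpha\ell_y).
$$
One step of (1) maps $G$ to $e^{L_Y}G$, where $Y\sim f^*$.

By A2), the ratio $f_Z(y-x)/f_Z(y-x')$ is bounded over $y\in\mathbb R$ and $x,x'\in[-1,2]$. Hence
$$
c\le1+\eta_G\le C,\qquad-1\le\ell_y\le C,\qquad\|K\mu\|_\infty\le C|\mu|,\qquad\|K^*w\|_\infty\le C\|w\|.
$$

Along the recursion, $\ell_i$ and $L_i$ denote the functions used at step $i$, and $E_i$ is expectation given $Y_1,\dots,Y_i$. We also set
$$
\mu_i=G_i-G^*,\qquad\eta_i=K\mu_i,\qquad u_i=\log\frac{dG_i}{dG^*},\qquad D_i=\mathrm{KL}(G^*\|G_i).
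$$

#### A.1.2 The structure of one update

The logarithmic update is a nonlinear function of $f_Z$. The first lemma shows that it nevertheless smooths as much as $f_Z$ does.

**Lemma A.1.** *The following hold uniformly in $G$, $\mu$ and $\alpha\le\bar\alpha$.*

*i) $\|K\mu\|\asymp\|\mu\|_{-\beta}$. The map $K^*:\mathcal H\to H^\beta(0,1)$ is bounded and has a bounded right inverse.*

*ii) $\|(K\mu)^2\|\le C\|K\mu\|^{2-q}|\mu|^q$. If $\mu$ has Lebesgue density $h$, then for all $J>0$*
$$
N(\mu)\le C\big(J^{1/2}\|K\mu\|+J^{1/2-\beta}\|h\|_2\big). \tag{A.3}
$$
*iii) If $\mu$ has total mass zero, then*
$$
\sup_y|\mu(L_y)|\le C\alpha N(\mu), \tag{A.4}
$$
$$
\|\mu(L_\cdot)-\alpha K\mu\|\le C\alpha\|K\mu\|\,(|G-G^*|+\alpha), \tag{A.5}
$$
$$
|E\mu(L_Y)+\alpha\langle K\mu,\eta_G\rangle|\le C\alpha\|K\mu\|\,(\|\eta_G^2\|+\alpha). \tag{A.6}
$$
*iv) For $\tau\ge1$ one can write $L_y=K^*v_y+r_y$ on $[0,1]$, with*
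$$
\|v_y\|^2\le C\alpha^2\tau^p,\qquad\|r_y\|_\infty\le C,\qquad\sup_xE\,r_Y(x)^2\le C\alpha^2\tau^{p-1}.
$$

*Proof.* Put $\zeta_y=L_y-\alpha\ell_y$ and fix a large $y_0$.

*The range $|y|>y_0$.* By A2), the functions $f_Z(y-\cdot)/f^*(y)$, $L_y/\alpha$ and $\zeta_y/\alpha^2$ are uniformly bounded in $C^{\lceil\beta\rceil}[-1,2]$. Multiply them by a smooth cutoff equal to one on $[0,1]$. They are then bounded in $H^\beta(\mathbb R)$, and their Fourier transforms are $O(\langle\omega\rangle^{-\beta})$. Their integrals against $\mu$ are therefore at most $C\min\{\|\mu\|_{-\beta},N(\mu)\}$ in absolute value.

*The range $|y|\le y_0$.* Here $f_G(y)\ge c$. Let $\bar f=\sup f_Z$ and define
$$
h=1-f_Z/\bar f,\qquad h_m=h^m-1,\qquad\varrho=\frac{\alpha\bar f/f_G(y)}{1-\alpha+\alpha\bar f/f_G(y)}.
$$
Then $\varrho\le\min\{C\alpha,\varrho_0\}$ for a constant $\varrho_0<1$, and $\varrho=\alpha\bar f/f_G(y)+O(\alpha^2)$. Expanding the logarithm gives
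$$
L_y(x)=\log(1-\alpha)-\sum_{m\ge1}\frac{\varrho^m}{m}h_m(y-x). \tag{A.7}
$$
The coefficients of this series are at most $C\alpha\varrho_0^m$. Up to an additive constant, $\zeta_y$ has an expansion of the same form, with coefficients at most $C\alpha^2\varrho_0^m$.

We claim that $a_m=\sup_\omega\langle\omega\rangle^\beta|\widehat h_m(\omega)|$ satisfies
$$
\sum_m\varrho_0^ma_m<\infty. \tag{A.8}
$$
We use the argument of Brandenburg (1975). On functions $z+f$, with $z$ constant, consider the norms
$$
\|z+f\|_{\mathcal A}=|z|+\sup_\omega\langle\omega\rangle^\beta|\widehat f(\omega)|,\qquad\|z+f\|_{\mathcal W}=|z|+\|\widehat f\|_1.
$$
Since $\beta>1$, the first dominates the second. The inequality $\langle\omega\rangle^\beta\le C(\langle\omega-\omega'\rangle^\beta+\langle\omega'\rangle^\beta)$ gives
$$
\|fg\|_{\mathcal A}\le C(\|f\|_{\mathcal A}\|g\|_{\mathcal W}+\|f\|_{\mathcal W}\|g\|_{\mathcal A}).
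$$
Take $f=g=h^m$, extract $m$-th roots and let $m\to\infty$. The spectral radius of $h$ in $\mathcal A$ is then at most its spectral radius in $\mathcal W$. By Wiener's lemma the latter equals $\sup|h|=1$, which proves (A.8).

We will also use the bounds $\|h_m*\mu\|_2\le Ca_m\|\mu\|_{-\beta}$ and $\|h_m*\mu\|_\infty\le Ca_mN(\mu)$.

*Part i).* The upper bound on $\|K\mu\|$ follows by combining the two ranges of $y$. The lower bound follows from $f^*\le\bar f$, Plancherel's identity and A1). Next, $|\mu(K^*w)|\le C\|w\|\|\mu\|_{-\beta}$ for all $\mu$. By the Hahn–Banach theorem, $K^*w$ is thus the restriction of an element of $H^\beta(\mathbb R)$ with norm at most $C\|w\|$. For the right inverse, extend a given function to $H^\beta(\mathbb R)$ and divide its Fourier transform by $\widehat f_Z(-\omega)$. The resulting function lies in $L^2(\mathbb R)\subset\mathcal H$.

*Part ii).* Split the integral defining $N(\mu)$ at $|\omega|=J$. The Cauchy–Schwarz inequality gives (A.3). Using $|\widehat\mu|\le|\mu|$ on the high frequencies gives instead $N(\mu)\le C(J^{1/2}\|K\mu\|+J^{1-\beta}|\mu|)$. Optimizing over $J$ yields
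$$
\|K\mu\|_\infty\le CN(\mu)\le C\|K\mu\|^{1-q}|\mu|^q,
$$
and the first claim follows.

*Part iii).* The two ranges and (A.8) give (A.4), as well as $\|\mu(\zeta_\cdot)\|\le C\alpha^2\|K\mu\|$. Since $\mu(\ell_y)=K\mu(y)/(1+\eta_G(y))$, we obtain (A.5). For (A.6), use in addition $\langle K\mu,1\rangle=0$ and
$$
(1+\eta)^{-1}=1-\eta+\eta^2/(1+\eta).
$$

*Part iv).* If $|y|>y_0$, take $r_y=0$ and apply i). Otherwise, split each $h_m$ in (A.7) at frequency $J=\tau^p$. The low-frequency part has $H^\beta$ norm at most $Ca_mJ^{1/2}$. The high-frequency part has supremum at most $Ca_m$ and $L^2$ norm at most $Ca_mJ^{1/2-\beta}$. Let $r_y$ collect the high-frequency parts, and apply i) to the rest. The bounds follow from (A.8) and Minkowski's inequality. ∎

#### A.1.3 Two entropy inequalities

**Lemma A.2.** *Let $\epsilon_j=D_0/t_j+\sum_{i\le j}\alpha_i^2/\tau_{ij}$. For every $\nu\ge2$,*
$$
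(E\|\eta_j\|^{2\nu})^{1/\nu}\le C_\nu\,\epsilon_j.
$$

*Proof.* Fix $j$, and write $\tau_i=\tau_{ij}$ and $\mathcal L(U)=\mathrm{KL}(f^*\|f_U)$. Define
$$
\Phi_i=\min_U\{\mathrm{KL}(U\|G_i)/\tau_i+\mathcal L(U)\},
$$
where $U$ ranges over probability measures on $[0,1]$. By compactness, lower semicontinuity and strict convexity, the minimizer exists, is unique, and depends measurably on $G_i$. Moreover $0\le\Phi_i\le C$.

Let $U$ be the minimizer for $\Phi_{i-1}$, and let $\Delta=\mathrm{KL}(U\|G_{i-1})$. Then
$$
\mathrm{KL}(U\|G_i)=\Delta-U(L_i)\le\Delta-\alpha_iU(\ell_i)+C\alpha_i^2.
$$
The inequality $z-1\ge\log z$, followed by a comparison of $U$ with the candidate $G_{i-1}$, gives
$$
E_{i-1}U(\ell_i)\ge\mathcal L(G_{i-1})-\mathcal L(U)\ge\Delta/\tau_{i-1}.
$$
Now use $U$ as a candidate for $\Phi_i$. Since $\tau_i=\tau_{i-1}-\alpha_i$,
$$
\Phi_i\le\Phi_{i-1}+C\frac{\alpha_i^2}{\tau_i}+d_i,\qquad d_i=-\frac{\alpha_i}{\tau_i}\{U(\ell_i)-E_{i-1}U(\ell_i)\}.
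$$
Because $G_{i-1}(\ell_i)=0$, Pinsker's inequality gives $|U(\ell_i)|\le C\sqrt\Delta$. Hence $d_i^2\le C\alpha_i^2\Phi_{i-1}/\tau_i$.

Put $S=\sum_{i\le j}\alpha_i^2/\tau_i$ and $z=\max_{i\le j}(E\Phi_i^\nu)^{1/\nu}$. The inequalities of Burkholder and Minkowski yield $z\le\Phi_0+CS+C_\nu\sqrt{Sz}$. The candidate $G^*$ shows that $\Phi_0\le D_0/t_j$, so $z\le C_\nu\epsilon_j$.

Finally, $\tau_j=1$. Data processing and the triangle inequality for the Hellinger distance give
$$
\Phi_j\ge\tfrac12\int\big(\sqrt{f_{G_j}}-\sqrt{f^*}\big)^2\ge c\|\eta_j\|^2.\qquad∎
$$

The nonlinear terms of the recursion are measured by $b_i=\alpha_i+(E\|\eta_{i-1}^2\|^2)^{1/2}$. Lemma A.1 ii), Hölder's inequality and Lemma A.2 with $\nu=(2-q)/(1-q)$ give
$$
b_i\le\alpha_i+C\epsilon_{i-1}^{1-q/2}\,(E|\mu_{i-1}|^2)^{q/2}. \tag{A.9}
$$

For $w\in\mathcal H$, let $G^w$ be the probability measure proportional to $e^{-K^*w}G$. Define the regularized entropy
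$$
\mathcal E_\tau(G)=\min_{w\in\mathcal H}\Big\{\mathrm{KL}(G^*\|G^w)+\frac{\|w\|^2}{2\tau}\Big\}.
$$
It discounts the part of the error that the recursion can still correct in time $\tau$.

**Lemma A.3.** *For $j\le n$,*
$$
ED_j\le C\Big\{\mathcal E_{(1+t_j)/2}(G_0)+\sum_{i\le j}\alpha_i^2\tau_{ij}^{p-1}+\Big(\sum_{i\le j}\alpha_i\tau_{ij}^{-1/2}b_i\Big)^2\Big\}.
$$

*Proof.* The objective defining $\mathcal E_\tau(G)$ is smooth and strongly convex in $w$. Let $w$ be its minimizer and $U=G^w$. The first-order condition is $w=\tau\eta_U$, whence $\tau\|\eta_U\|^2\le2\mathcal E_\tau(G)$. Moreover,
$$
\tau\langle\eta_U,\eta_G-\eta_U\rangle=(G-U)(K^*w)=\mathrm{KL}(U\|G)+\mathrm{KL}(G\|U)\ge0. \tag{A.10}
$$

Let $G'=e^{L_Y}G$, and suppose that $\tau'=\tau-\alpha/2\ge1$. Write $L_Y=K^*v+r$ as in Lemma A.1 iv), and use $w+v$ as a candidate for $\mathcal E_{\tau'}(G')$. The measure $(G')^{w+v}$ is proportional to $e^rU$, and $r$ is bounded. Therefore
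$$
\begin{aligned}
\mathrm{KL}(G^*\|(G')^{w+v})-\mathrm{KL}(G^*\|U)&=(U-G^*)(r)+\log U(e^{r-U(r)})\\
&\le(U-G^*)(L_Y)-\langle\eta_U,v\rangle+C\,U(r^2).
\end{aligned}
$$
Since $\tau\le2\tau'$, the penalty satisfies
$$
\frac{\|w+v\|^2}{2\tau'}=\frac{\|w+v\|^2}{2\tau}+\frac{\alpha\|w+v\|^2}{4\tau\tau'}\le\frac{\|w\|^2}{2\tau}+\langle\eta_U,v\rangle+\alpha\|\eta_U\|^2+\frac{2\|v\|^2}{\tau}.
$$
When these two inequalities are added, the terms $\langle\eta_U,v\rangle$ cancel. By (A.6) and (A.10),
$$
E(U-G^*)(L_Y)\le-\alpha\|\eta_U\|^2+C\alpha\|\eta_U\|(\|\eta_G^2\|+\alpha).
$$
Together with the bounds of Lemma A.1 iv), this gives
$$
E\,\mathcal E_{\tau'}(G')\le\mathcal E_\tau(G)+C\alpha\tau^{-1/2}\mathcal E_\tau(G)^{1/2}(\|\eta_G^2\|+\alpha)+C\alpha^2\tau^{p-1}.
$$

Apply this inequality along the recursion, with parameter $(1+\tau_{ij})/2$ at time $i$. The finite quantity $z=\max_{i\le j}E\,\mathcal E_{(1+\tau_{ij})/2}(G_i)$ then satisfies
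$$
z\le\mathcal E_{(1+t_j)/2}(G_0)+C\sum_{i\le j}\alpha_i^2\tau_{ij}^{p-1}+C\sqrt z\sum_{i\le j}\alpha_i\tau_{ij}^{-1/2}b_i.
$$
Hence $z$ obeys the asserted bound.

It remains to show that $D_j\le C\mathcal E_1(G_j)$. For $\tau=1$ we have $w=\eta_U$, so
$$
\mathrm{KL}(G^*\|G)=\mathrm{KL}(G^*\|U)+\mathrm{KL}(U\|G)+\|w\|^2.
$$
By Hoeffding's lemma, $\mathrm{KL}(U\|G)=\log U(e^{K^*w-U(K^*w)})\le C\|w\|^2$. ∎

#### A.1.4 A linear expansion

Let $L_0^2$ be the space of centered functions in $L^2(G^*)$, with norm $\|\cdot\|_*$. The operator $Tu=K(uG^*)$ is a conditional expectation. Hence $A=K^*T=T^*T$ satisfies $0\le A\le I$ on $L_0^2$. From now on,
$$
\tau_i=\tau_{in},\qquad P_i=\prod_{j=i+1}^n(I-\alpha_jA),\qquad\phi^x=\mathbf 1_{[0,x]}-F^*(x).
$$
For $\phi\in L_0^2$ we write $\phi_i=P_i\phi$ and $\xi_i(\phi)=G^*(\phi_iL_i)$.

**Lemma A.4.** *Uniformly in $x\in[0,1]$, the function $\phi=\phi^x$ satisfies*
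$$
\|\phi_i\|_*\le C\tau_i^{-p/2},\quad\|T\phi_i\|\le C\tau_i^{-(1+p)/2},\quad\|A\phi_i\|_\infty\le C\tau_i^{-1},\quad N(\phi_iG^*)\le C\tau_i^{-1/2}.
$$

*Proof.* The Fourier transform of $\mathbf 1_{[0,x]}$ is $O(\langle\omega\rangle^{-1})$. Split this function at frequency $\tau_i^p$, apply Lemma A.1 i) to the low frequencies, and center both parts. This gives $\phi=T^*v+r$, with $\|v\|^2\le C\tau_i^{1-p}$ and $\|r\|_*^2\le C\tau_i^{-p}$. Since $0\le P_i\le e^{-(\tau_i-1)A}$, the spectral theorem yields
$$
\|A^{l/2}\phi_i\|_*\le C\tau_i^{-(l+1)/2}\|v\|+C\tau_i^{-l/2}\|r\|_*\le C\tau_i^{-(l+p)/2},\qquad l=0,1,2.
$$
The cases $l=0,1$ are the first two claims.

By Lemma A.1 i), $\|A\phi_i\|_{H^\beta}\le C\|T\phi_i\|$. The interpolation inequality $\|h\|_\infty\le C\|h\|_2^{1-p}\|h\|_{H^\beta}^p$ on $(0,1)$ then gives the third claim, because $(1-p)(2+p)+p(1+p)=2$. The fourth claim is (A.3) with $J=\tau_i^p$. ∎

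**Proposition A.5.** *Define*
$$
B_n(x)=G^*(\phi_0^xu_0),\qquad M_n(x)=\sum_{i\le n}\{\xi_i(\phi^x)-E_{i-1}\xi_i(\phi^x)\}.
$$
*Then $F_n-F^*=B_n+M_n+R_n$, where*
$$
E\|R_n\|_\infty\le ED_n+C\sum_{i\le n}\alpha_i\big\{\tau_i^{-1}ED_{i-1}+\tau_i^{-(1+p)/2}b_i\big\}. \tag{A.11}
$$
*Moreover, for any decomposition $u_0=K^*v+r$,*
$$
\|B_n\|_\infty\le Ct_n^{-p/2}\big(t_n^{-1/2}\|v\|+\|r\|_2\big). \tag{A.12}
$$

*Proof.* The function $e^{u_i}-1-u_i$ is nonnegative, and its $G^*$-integral is $D_i$. Hence, for bounded $h$,
$$
|\mu_i(h)-G^*(hu_i)|\le\|h\|_\infty D_i. \tag{A.13}
$$
In particular, $F_n(x)-F^*(x)$ differs from $G^*(\phi^xu_n)$ by at most $D_n$.

Let $\phi=\phi^x$. From $u_i=u_{i-1}+L_i$ and $\phi_{i-1}=\phi_i-\alpha_iA\phi_i$ we get
$$
G^*(\phi_iu_i)-G^*(\phi_{i-1}u_{i-1})=\xi_i(\phi)+\alpha_iG^*(u_{i-1}A\phi_i). \tag{A.14}
$$
Apply (A.6) to $\mu=\phi_iG^*$, note that $\langle T\phi_i,\eta_{i-1}\rangle=\mu_{i-1}(A\phi_i)$, and use (A.13). The result is
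$$
|E_{i-1}\xi_i(\phi)+\alpha_iG^*(u_{i-1}A\phi_i)|\le\alpha_i\|A\phi_i\|_\infty D_{i-1}+C\alpha_i\|T\phi_i\|(\|\eta_{i-1}^2\|+\alpha_i).
$$
Summing (A.14) over $i$ and using Lemma A.4 proves (A.11). Finally, $B_n(x)=\langle T\phi_0,v\rangle+G^*(\phi_0r)$ and $\tau_0=t_n$, so Lemma A.4 also gives (A.12). ∎

#### A.1.5 The martingale term

**Lemma A.6.** *Assume (C), or (D) with $\lambda<1+p$.*

*i) Uniformly in $x,x'$, and with a deterministic $o(1)$,*
$$
\sum_{i\le n}E_{i-1}\,\xi_i(\phi^x-\phi^{x'})^2\le\alpha_n\{C|x-x'|+o(1)\}.
$$
*ii) If $\max_{n/2\le i\le n}E|\mu_i|^2\to0$, then the finite-dimensional distributions of $\sqrt{2/\alpha_n}\,M_n$ converge to those of $\mathbb B\circ F^*$.*

*iii) Under (C), and under (D) with $\gamma<1/2$, the sequence $M_n/\sqrt{\alpha_n}$ is tight in $C[0,1]$.*

*Proof.* Let $\phi$ be a linear combination of finitely many $\phi^x$, with fixed coefficients. All estimates below are uniform in the points $x$. By (A.5),
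$$
E_{i-1}\xi_i(\phi)^2\le C\alpha_i^2\|T\phi_i\|^2.
$$
The noise is eliminated by the telescoping identity
$$
\|\phi_i\|_*^2-\|\phi_{i-1}\|_*^2=2\alpha_i\|T\phi_i\|^2-\alpha_i^2\|A\phi_i\|_*^2,\qquad\text{where }\|A\phi_i\|_*\le\|T\phi_i\|. \tag{A.15}
$$

Let $m$ be the last index with $\tau_m\ge\sqrt{t_n}$. Then $n-m\le1+\sqrt{t_n}/\alpha_n=o(n)$, so $\alpha_i/\alpha_n\to1$ uniformly over $i>m$. By Lemma A.4, $\|\phi_m\|_*\to0$. Summing (A.15) therefore gives
$$
\sum_{i>m}\alpha_i^2\|T\phi_i\|^2=\frac{\alpha_n}2\{\|\phi\|_*^2+o(1)\}. \tag{A.16}
$$
The corresponding sum over $i\le m$ is $o(\alpha_n)$. Under (C), it is at most $\alpha_n\|\phi_m\|_*^2$, by (A.15). Under (D), choose $\varepsilon>0$ with $1+p-\varepsilon\ge\max\{\lambda,1\}$. By Lemma A.4, (A.1) and (A.2), the sum is at most
$$
Ct_n^{-\varepsilon/2}\sum_{i\le n}\alpha_it_i^{-\lambda}\tau_i^{-(1+p-\varepsilon)}\preceq t_n^{-\lambda-\varepsilon/2}.
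$$
Since $\|\phi^x-\phi^{x'}\|_*^2\le C|x-x'|$, part i) follows.

For part ii), (A.5) gives
$$
E\{\xi_i(\phi)-\alpha_iT\phi_i(Y_i)\}^2\le C\alpha_i^2\|T\phi_i\|^2(E|\mu_{i-1}|^2+\alpha_i^2).
$$
The martingale associated with $\phi$ thus equals $\sum_{i>m}\alpha_iT\phi_i(Y_i)$, up to an error that is $o(\sqrt{\alpha_n})$ in $L^2$. These summands are independent, centered and bounded by $C\alpha_n$. By (A.16) and Lindeberg's theorem, their sum multiplied by $\sqrt{2/\alpha_n}$ tends to a centered normal law with variance $\|\phi\|_*^2$. Since
$$
G^*(\phi^x\phi^{x'})=F^*(x\wedge x')-F^*(x)F^*(x'),
$$
the Cramér–Wold device proves ii).

For part iii), let $\phi=\phi^x-\phi^{x'}$ and $\delta=|x-x'|$. We first show that
$$
\sum_{i\le n}\alpha_i^2\|T\phi_i\|^2\le C\alpha_n\delta.
$$
Identity (A.15) proves this under (C), and it handles the indices $i>n/2$ under (D). For the remaining indices, use $\|T\phi_i\|^2\le C\delta/t_n$ and $\sum_{i\le n}\alpha_i^2\le C\alpha_nt_n$. The latter bound holds because $\gamma<1/2$.

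Next, (A.3), (A.4) and Lemma A.4 give $|\xi_i(\phi)|\le C\min\{\delta^{1/2},\alpha_i\tau_i^{-1/2}\}$. The maximum of $\alpha_i\tau_i^{-1/2}$ over $i$ is at most $\alpha_n$ under (C), and at most $C(\alpha_n+t_n^{-1/2})$ under (D). In both cases it is smaller than $\sqrt{\alpha_n}$ by a power of $n$. Taking a weighted geometric mean of the two bounds gives $\xi_i(\phi)^2\le C\alpha_n\delta^\varepsilon$ for some $\varepsilon\in(0,1)$.

For martingale differences $d_i$, Rosenthal's inequality (Burkholder, 1973) states that
$$
E\Big(\sum_id_i\Big)^4\le C\Big\{E\Big(\sum_iE_{i-1}d_i^2\Big)^2+\sum_iEd_i^4\Big\}.
$$
It yields $E|M_n(x)-M_n(x')|^4\le C\alpha_n^2\delta^{1+\varepsilon}$. Since $M_n$ is continuous and $M_n(0)=0$, Kolmogorov's criterion proves tightness. ∎

### A.2 Proofs of Section 2

#### A.2.1 Proof of Theorem 2.1

Condition (3) implies $2p<\lambda<1+p$, that is, $1/2<s<\beta$. Put $\lambda_1=\min\{\lambda,1\}$.

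*Step 1: the initial guess.* Since $s>1/2$, the function $u_0=-\log g^*$ belongs to $H^s(0,1)$. Extend it to $H^s(\mathbb R)$ and split it at $\langle\omega\rangle=\tau^p$. By Lemma A.1 i), $u_0=K^*v+r$ with $\|r\|_\infty\le C$ and
$$
\frac{\|v\|^2}\tau+\|r\|_2^2\le C\int\min\Big\{1,\frac{\langle\omega\rangle^{2\beta}}\tau\Big\}|\widehat u_0|^2\,d\omega=o(\tau^{p-\lambda})\qquad(\tau\to\infty). \tag{A.17}
$$
The last equality follows by dominated convergence, because $\lambda-p=s/\beta<1$.

By (A.12) and (A.1), $\|B_n\|_\infty=o(t_n^{-\lambda/2})=o(\sqrt{\alpha_n})$. Also, $G_0^v$ is proportional to $e^rG^*$, so $\mathrm{KL}(G^*\|G_0^v)\le C\|r\|_2^2$. Hence $\mathcal E_\tau(G_0)\le C\tau^{p-\lambda}$ for $\tau\ge1$.

*Step 2: the entropy.* By (A.1) and (A.2), $\epsilon_j\preceq t_j^{-\lambda_1}$. Suppose that, for some $\rho\in[p,\lambda_1]$,
$$
E|\mu_j|^2\preceq t_j^{\rho-\lambda_1}\qquad\text{for all }j\le n. \tag{A.18}
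$$
This is trivially true for $\rho=\lambda_1$. By (A.9), it implies $b_i\preceq t_i^{q\rho/2-\lambda_1}$. Lemma A.3 and (A.2) then give
$$
ED_j\preceq t_j^{p-\lambda_1}+t_j^{1+q\rho-2\lambda_1}\preceq t_j^{\rho'-\lambda_1},\qquad\rho'=\max\{p,\ 1-\lambda_1+q\rho\}.
$$
By Pinsker's inequality, (A.18) holds with $\rho'$ in place of $\rho$. Since $q<1$ and $1-\lambda_1<p(1-q)$, the iteration decreases to $\rho=p$ in finitely many steps. Thus
$$
ED_j\preceq t_j^{p-\lambda_1},\qquad b_j\preceq t_j^{pq/2-\lambda_1}.
$$

*Step 3: the remainder.* Insert these bounds in (A.11), and use (A.2) and $\kappa<1-2p$. We obtain
$$
E\|R_n\|_\infty\preceq t_n^{p-\lambda_1}+t_n^{(1-\kappa)/2-\lambda_1}\preceq t_n^{(1-\kappa)/2-\lambda_1}. \tag{A.19}
$$
Condition (3) says exactly that the last exponent is smaller than $-\lambda/2$. Hence $\|R_n\|_\infty=o_P(\sqrt{\alpha_n})$.

*Step 4: conclusion.* We have shown that $\|\mathbb G_n-\sqrt{2/\alpha_n}\,M_n\|_\infty\to0$ in probability. Step 2 verifies the hypothesis of Lemma A.6 ii), so the finite-dimensional distributions converge. Lemma A.6 iii) completes the proof of i).

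For ii), approximate $M_n$ by the step function that takes its values on a grid of mesh $\delta$. By Lemma A.6 i), the expected squared $L^2$ error is at most $\alpha_n\{C\delta+o(1)\}$. Letting $n\to\infty$ and then $\delta\to0$ gives convergence in $L^2[0,1]$. ∎

#### A.2.2 Proof of Theorem 2.2

By conditioning on $g_0$ and passing to subsequences, we may assume that $g_0$ is deterministic. Write
$$
\alpha=\alpha_n,\qquad t=t_n,\qquad\bar D=\alpha t^p\asymp n^{-2s/(2s+2\beta+1)}.
$$
Since $\gamma\ge1/2$, we have $\alpha t\le C$ and $\alpha\le\bar D\le Ct^{p-1}$.

By assumption, $\mathcal E_\tau(G_0)\le D_0\le C\|u_0\|_2^2=o(\bar D)$. Taking $v=0$ in (A.12) gives $\|B_n\|_\infty=o(\sqrt\alpha)$. Moreover, $\epsilon_j\preceq\alpha+\bar D/t_j$. With $z=\max_{j\le n}ED_j$, inequality (A.9) therefore gives
$$
b_i\preceq\alpha+z^{q/2}\big\{\alpha^{1-q/2}+(\bar D/t_i)^{1-q/2}\big\}.
$$
Since $1-q/2>1/2$, Lemma A.3 and (A.2) yield
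$$
z\preceq\bar D+t\alpha^2+z^q(t\alpha^{2-q}+\bar D^{2-q})\preceq\bar D+z^q\bar D^{1-q}.
$$
Thus $z\preceq\bar D$. Now (A.11) and (A.2) give $E\|R_n\|_\infty\preceq\alpha t^p+\alpha t^{(1-\kappa)/2}$. Because $\alpha t\le C$, this is smaller than $\sqrt\alpha$ by a power of $n$. Lemma A.6 ii)–iii) completes the proof. ∎

#### A.2.3 Proof of Theorem 2.3

Here $\beta=2$, $p=1/4$ and $\kappa=1/6$. In both parts of the theorem, $g^*\in H^1(0,1)$.

**Lemma A.7.** *Fix $i$, and let $h$ have a corner at $x_0$. There is $c_h>0$ such that, for large $n$, the function $\Gamma(x)=G^*(hP_i\phi^x)$ has oscillation at least $c_ht_n^{-1/2}$ on $\{|x-x_0|\le t_n^{-1/4}\}$.*

*Proof.* Constants may depend on $h$. Take $\psi\in C_c^\infty(-1,1)$ with $\psi(0)=1$. For $\Lambda\ge1$, set
$$
J=\Lambda t_n^{1/4},\qquad\chi=\psi''(J(\cdot-x_0))/g^*.
$$
For large $n$ we have $\chi\in L_0^2$ and $\|\chi'\|_1\le C$. Self-adjointness of $P_i$ and integration by parts give
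$$
G^*(hP_i\chi)=\int\chi\,d\Gamma=-\int\{\Gamma-\Gamma(x_0)\}\chi'\,dx.
$$
It therefore suffices to bound $|G^*(hP_i\chi)|$ from below.

Let $d\ne0$ be the jump of $h'$ at $x_0$. Integrating by parts twice gives $G^*(h\chi)=J^{-2}\{d+o(1)\}$.

Put $\widetilde\chi=(I-P_i)\chi$. By Lemma A.1 i), $\|T\chi\|\le CJ^{-5/2}$. Since $0\le I-P_i\le I$ and $I-P_i\le t_nA$, we have $\|T\widetilde\chi\|\le\|T\chi\|$ and $\|\widetilde\chi\|_*\le t_n^{1/2}\|T\chi\|$. The function $h$ has an extension to $\mathbb R$ whose Fourier transform is $O(\langle\omega\rangle^{-2})$. Applying (A.3) with cutoff $t_n^{1/4}$ gives
$$
|G^*(h\widetilde\chi)|\le CN(\widetilde\chi G^*)\le Ct_n^{1/8}J^{-5/2}=C\Lambda^{-1/2}J^{-2}.
$$
For a sufficiently large fixed $\Lambda$, it follows that $|G^*(hP_i\chi)|\ge|d|J^{-2}/2$ for all large $n$. ∎

*Proof of part i).* Almost surely, some observation falls in $(0,1)$. Fix $j$, work on the event that $Y_j$ is the first such observation, and condition on $Y_1,\dots,Y_j$.

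The function $L_j$ has a corner at $Y_j$. Lemma A.7 provides points $x_n,x_n'\to Y_j$, depending only on the conditioning variables, such that $\phi=\phi^{x_n}-\phi^{x_n'}$ satisfies $|\xi_j(\phi)|\ge c\,t_n^{-1/2}$ for large $n$.

All other contributions to $(F_n-F^*)(x_n)-(F_n-F^*)(x_n')$ are $o_P(t_n^{-1/2})$:

- For $i<j$ we have $L_i\in C^2[0,1]$. Lemmas A.1 i) and A.4 then give $\xi_i(\phi)=O(t_n^{-5/8})$.
- By (A.5), the compensators in $M_n$ with $i\le j$ are also $O(t_n^{-5/8})$, uniformly in $x$.
- The martingale terms with $i>j$ sum to $o_P(\sqrt{\alpha_n})$, by Lemma A.6 i). The terms $B_n$ and $R_n$ are $o_P(\sqrt{\alpha_n})$ by Appendix A.2.1. Finally, $\alpha_n\le C/t_n$.

Consequently,
$$
|\mathbb G_n(x_n)-\mathbb G_n(x_n')|\ge\{c'-o_P(1)\}\,n^{\gamma-1/2}
$$
for a random $c'>0$ that does not depend on $n$. Since $|x_n-x_n'|\to0$, both assertions follow.

*Proof of part ii).* The derivation of (A.19) used only condition (3), the bound $\alpha_i\le Ct_i^{-\lambda}$, and $g^*\in H^{2\lambda-1/2}$. Here these hold with any $\lambda\in(11/12,1)$. Hence $\|R_n\|_\infty=o_P(t_n^{-1/2})$, and $t_n^{-1}\asymp\alpha_n$.

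By Lemma A.6 iii), $M_n/\sqrt{\alpha_n}$ is tight. By Lemma A.7 with $h=u_0$ and $i=0$, the oscillation of $B_n/\sqrt{\alpha_n}$ on a shrinking interval stays bounded away from zero. Therefore $(\mathbb G_n)$ is not tight. ∎

### A.3 Proofs of Section 3

*Proof of Corollary 3.1.* The first assertion follows from the continuous mapping theorem, since $\|\mathbb B\circ F^*\|_\infty=\|\mathbb B\|_\infty$ has a continuous law. The last assertion follows because the difference of two independent bridges is distributed as $\sqrt2\,\mathbb B$.

For uniformity, it suffices to consider true densities $g_n^*$ that converge in $H^s$ to a positive limit. The proof of Theorem 2.1 applies along such a sequence. Its constants depend on the truth only through $\|\log g_n^*\|_{H^s}$, the estimate (A.17) is uniform on compact subsets of $H^s$, and the variances in (A.16) converge. ∎

*Proof of Corollary 3.2.* We have $W_1(G_n,G^*)=\|F_n-F^*\|_1$ and
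$$
k*(G_n-G^*)=\int(F_n-F^*)(\cdot-u)\,dk(u),
$$
where $F_n-F^*$ vanishes outside $[0,1]$. All three statistics are thus continuous functions of $\mathbb G_n\in L^2[0,1]$, and Theorem 2.1 applies. ∎
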